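# Network Coding Key-Capacity with Vanishing Leakage Can Be Exponentially Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the key-dissemination problem of Langberg and Effros, the terminals of a noiseless network must agree on a secret key, which may be an arbitrary function of the sources' independent randomness. We ask how much communication this can require when it is possible at all. We consider acyclic networks with unit-capacity edges and require the leakage to the eavesdropper to vanish with the blocklength.

For zero-error decoding, we show that the smallest positive key-capacity of a network with $N$ nodes and edges is $2^{-\Theta(N)}$. For vanishing decoding error, we give explicit networks whose key-capacity is positive and at most $2^{-\Omega(N^{1/3})}$. The upper bounds hold for all codes and for arbitrarily long keys. They hold with a single eavesdropped edge set. With $N$ counting nodes, they also hold in the classical model in which any $z$ edges may be tapped, for a suitable $z$. In contrast, with a single eavesdropped set, secure multicast and linear key-dissemination have capacity either zero or at least inverse polynomial in $N$. We leave open whether our networks admit a key with zero error and exactly zero leakage simultaneously.

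## I. Introduction

Langberg and Effros [1] introduced *key-dissemination*, or *key-cast*, as a relaxation of secure multicast network coding. Several sources generate independent random bits, and all terminals must obtain the same key while an eavesdropper on certain edges learns nothing about it. No terminal has to recover any particular source bit, so the key may mix the randomness of many sources. They showed that mixing can increase the rate and that determining the key-capacity is as hard as multiple-unicast network coding. They left the design of efficient schemes for future work.

This work concerns the most basic measure of efficiency. In a network with unit-capacity edges, the reciprocal of the key-capacity is the number of network uses needed per key bit. With one source and an eavesdropper on any $z$ edges, the capacity is an integer [1], [5], so it is either zero or at least one. One might expect a rough analog in general: if a key can be disseminated at all, then polynomially many uses per bit should suffice, at least when the cost is amortized over a long key.

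We show that this fails once leakage is allowed to vanish asymptotically, as is standard in secret key-agreement [6]. In some networks a key can be disseminated, but every zero-error code needs exponentially many uses per key bit. With vanishing decoding error, the cost can still be exponential in the cube root of the network size.

### A. Related work

The closest work is [1] and its sequels. Keys for several terminal sets are studied in [2]. Conditions for positive rate against a single eavesdropping node are given in [3]. Sayyari and Langberg [4] obtain rate $d-\ell$ against $\ell$ eavesdropping nodes when every node is $d$-connected from the source. The hardness results in [1], [7], [8] concern the difficulty of computing a capacity and do not bound how small a positive capacity can be. The public communication needed for a key has also been studied in source models in which all users hear all messages, e.g., [9], [10]. We know of no earlier superpolynomial lower bound on the communication per key bit in key-dissemination.

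Lower bounds that survive amortization are delicate elsewhere in information-theoretic cryptography. Shannon inequalities alone cannot prove a superlinear bound on the information ratio of secret sharing [11]. For conditional disclosure of secrets, amortization reduces the cost of every predicate to a constant per secret bit [12].

Our proofs borrow several ideas. The converse evaluates the key function on many overlapping recombinations of a few independent samples. This is an entropy version of the reconstruction argument of Nisan and Wigderson [13], and it is related to the inflation technique for causal inference [14]. The constructions use intersecting codes [15], low-density parity-check codes [16], and the compute-and-uncompute pattern of reversible computation [17]. Keys are extracted by standard privacy amplification [18]. Our comparison with secure multicast uses a connectivity argument in the spirit of [19] and [3].

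### B. Main questions and results

**Question 1. How small can a positive key-capacity be?** *When a network supports a secret key, does it support one at a rate inverse polynomial in its size?*

**Question 2. What does mixing cost?** *In networks where only a mixed key is possible, are the rates comparable to those of traditional secure multicast?*

We describe the answers informally here and state them precisely in Section III. Throughout, edges have unit capacity, $N$ is the network size, and leakage must vanish with the blocklength.

*1) Zero-error decoding.* A positive key-capacity is always at least $2^{-N}/N$ (Theorem III.1), and it can be at most $2^{-cN}$ for a constant $c>0$ (Theorem III.2). This settles Question 1 for zero-error codes, up to the constant in the exponent.

*2) Vanishing decoding error.* There are explicit networks whose key-capacity is positive and at most $2^{-cN^{1/3}}$ (Theorem III.3).

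*3) Threshold eavesdroppers.* Both constructions extend to an eavesdropper who may choose any $z$ edges, for a value of $z$ that grows with the network (Corollary III.1).

*4) The role of mixing.* With one eavesdropped set, the secure-multicast capacity and the linear key-capacity are each either zero or at least inverse polynomial in $N$ (Theorem III.4). Both are therefore zero in our networks. This answers Question 2: nonlinear mixing makes keys possible in networks where neither of these methods works, and its cost there can be exponential.

## II. Model

**Instances.** As in [1], an instance $\mathcal I=(G,S,D,\mathcal B)$ consists of a directed acyclic graph $G=(V,E)$, sources $S\subseteq V$, terminals $D\subseteq V$, and a nonempty family $\mathcal B$ of edge sets, any one of which may be eavesdropped. All edges have unit capacity, and parallel edges are allowed. The *size* of $\mathcal I$ is $|V|+|E|$. We write $[a]=\{1,\dots,a\}$.

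**Codes.** In a code of blocklength $n$, each source draws finitely many independent fair bits. Other nodes have no randomness. Each edge carries $n$ bits, computed from the information available at its tail. The key $K\in\{0,1\}^k$ is a function of the source bits, and each terminal $d$ computes an estimate $K_d\in\{0,1\}^k$. Let $Z_\beta$ denote the messages on the edges of $\beta$. The *error* and *leakage* of the code are
$$\varepsilon=\max_{d\in D}\Pr[K_d\ne K],\qquad \lambda=\max_{\beta\in\mathcal B}\big(k-H(K\mid Z_\beta)\big).$$
Thus $\lambda=0$ exactly when $K$ is uniform and independent of each $Z_\beta$.

**Definition II.1 (Key-capacities).** Each capacity below is the supremum of $\limsup k/n$ over sequences of codes with $n\to\infty$ that satisfy the stated conditions.

- $\mathbf R_{\tt key}(\mathcal I)$: $\varepsilon=0$ and $\lambda=0$. This is the capacity defined in [1].
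- $\mathbf R^0_{\tt key}(\mathcal I)$, the *zero-error key-capacity*: $\varepsilon=0$ and $\lambda/n\to0$.
- $\mathbf R^{\epsilon}_{\tt key}(\mathcal I)$, the *vanishing-error key-capacity*: $\varepsilon\to0$ and $\lambda/n\to0$.

Clearly $\mathbf R_{\tt key}\le\mathbf R^0_{\tt key}\le\mathbf R^\epsilon_{\tt key}$. Our codes have exponentially small leakage, so all results also hold if $\lambda/n\to0$ is replaced by $\lambda\to0$.

The linear capacity $\mathbf R^L_{\tt key}$ is $\mathbf R_{\tt key}$ restricted to linear encoders and decoders. The secure-multicast capacities $\mathbf R_{\tt sec}$ and $\mathbf R^\epsilon_{\tt sec}$ are $\mathbf R_{\tt key}$ and $\mathbf R^\epsilon_{\tt key}$ restricted to keys that are subcollections of the source bits. Every source may supply both message bits and masking bits.

## III. Formal statement of results

Below, $c>0$ denotes an absolute constant.

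**Theorem III.1 (A universal lower bound).** *If $\mathbf R^0_{\tt key}(\mathcal I)>0$, then*
$$\mathbf R^0_{\tt key}(\mathcal I)\ \ge\ \frac{2^{1-|S|}}{|S|\,|\mathcal B|}.$$
*Every rate below this bound is achievable with $\varepsilon=0$ and $\lambda$ exponentially small in $n$. It is also achievable with $\lambda=0$ and $\varepsilon$ exponentially small in $n$.*

**Theorem III.2 (Zero-error case).** *For every sufficiently large $N$, there is an instance $\mathcal I$ of size at most $N$, with $\mathcal B=\{\beta\}$, such that*
$$0<\mathbf R^0_{\tt key}(\mathcal I)\le 2^{-cN}.$$
*Moreover, every zero-error code for $\mathcal I$, of any blocklength $n$, satisfies $H(K\mid Z_\beta)\le 2^{-cN}n$.*

Since $|\mathcal B|\le2^{|E|}$, the bound of Theorem III.1 is at least $2^{-N}/N$. The smallest positive zero-error key-capacity among instances of size at most $N$ is therefore $2^{-\Theta(N)}$.

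**Theorem III.3 (Vanishing-error case).** *For every sufficiently large $N$, there is an explicit instance $\mathcal I$ of size at most $N$, with $|\mathcal B|=1$, such that*
$$0<\mathbf R^0_{\tt key}(\mathcal I)\le\mathbf R^\epsilon_{\tt key}(\mathcal I)\le2^{-cN^{1/3}}.$$

**Corollary III.1 (Any $z$ edges).** *The capacity bounds of Theorems III.2 and III.3 also hold for certain instances with at most $N$ nodes and $N^2$ edges in which $\mathcal B$ consists of all sets of $z$ edges, for some $z<N$.*

**Theorem III.4 (Linear codes and secure multicast).** *For every instance $\mathcal I$:*

1. *If $\mathbf R^L_{\tt key}(\mathcal I)>0$, then $\mathbf R^L_{\tt key}(\mathcal I)\ge 1/(|S||\mathcal B|)$.*
2. *If $\mathbf R^\epsilon_{\tt sec}(\mathcal I)>0$, then $\mathbf R_{\tt sec}(\mathcal I)\ge1/(3|S||D||\mathcal B|)$.*

*In particular, $\mathbf R^L_{\tt key}=\mathbf R^\epsilon_{\tt sec}=0$ for the instances of Theorems III.2 and III.3 when $N$ is large.*

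**Remark III.1.** Our upper bounds apply to $\mathbf R_{\tt key}$ as well. We do not prove that $\mathbf R_{\tt key}$ is positive for these instances. Our codes make either the error or the leakage zero, and the other exponentially small.

## IV. Proofs

We begin with an outline. For Theorem III.1, we restrict each source to two values. A secret bit then appears whenever all sources happen to make the same choice, and hashing collects these rare bits.

For the upper bounds, we take two independent samples of each source's output and recombine them into $2^a$ executions of the code. The network is designed so that the eavesdropper's view of one execution, together with the samples it does not use, determines the keys of all the other executions. Secrecy then forces the $2^a$ keys to be nearly independent, although they are all functions of just two samples per source.

The main task is to impose these exponentially many conditions in a small network without making a key impossible. We express both requirements through a combinatorial switching game and give two constructions.

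### Proof of Theorem III.1: a positive zero-error key-capacity is at least $2^{1-|S|}/(|S||\mathcal B|)$

A *seed for $\beta$* is a code in which each source draws one bit, forming a vector $y\in\{0,1\}^S$, such that all terminals always output the same bit $F(y)$ and
$$F(\mathbf 0)\ne F(\mathbf 1),\qquad Z_\beta(\mathbf 0)=Z_\beta(\mathbf 1).$$

**Lemma IV.1.** *If every $\beta\in\mathcal B$ has a seed, then the conclusions of Theorem III.1 hold.*

*Proof.* Let $m=|S|$ and $p=2^{1-m}$, and fix $\beta$. Each message of the seed takes at most $2^m$ values, so blocklength $m$ suffices.

Run the seed $\nu$ times independently. Call a run *good* if $y\in\{\mathbf 0,\mathbf 1\}$, which has probability $p$. Let $U$ record which runs are good and the value of $y$ in every other run. Then $U$ determines the messages on $\beta$. Given $U$, the outputs of the good runs are independent fair bits, and the other outputs are fixed.

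Fix $0<\eta<p/2$ and put $k=\lfloor(p-2\eta)\nu\rfloor$. A uniform $k\times g$ binary matrix has rank below $k$ with probability at most $2^{k-g}$. By Hoeffding's inequality, the columns of a uniform $k\times\nu$ matrix indexed by good runs therefore have rank $k$ except with probability at most
$$\theta=e^{-2\eta^2\nu}+2^{-\eta\nu}.$$
Fix a matrix whose failure probability is at most $\theta$, and let $K^\beta$ be its product with the vector of outputs. Failure is determined by $U$, and outside failure $K^\beta$ is uniform given $U$. The error is thus zero, and the leakage to $\beta$ is at most $k\theta$.

Alternatively, redefine $K^\beta$ on failure to be $k$ fresh bits of one source. The leakage to $\beta$ is then zero, and the error is at most $\theta$.

Do this independently for each $\beta$ and let $K=\bigoplus_\beta K^\beta$. Conditioning on all runs for the other sets shows that the leakage of $K$ to $\beta$ is at most that of $K^\beta$. The blocklength is $m\nu|\mathcal B|$, and $\eta$ is arbitrarily small. ∎

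Suppose now that $\mathbf R^0_{\tt key}>0$, and fix $\beta$. Some zero-error code has $H(K\mid Z_\beta)>0$. Hence two values $(b_s)_{s\in S}$ and $(b'_s)_{s\in S}$ of the source bits give the same $Z_\beta$ and different keys. Let source $s$ use $b_s$ if $y_s=0$ and $b'_s$ if $y_s=1$. Every such combination has positive probability in the original code, so the terminals agree on it. They output $F(y)=0$ if the key equals the key at $(b_s)_s$, and $F(y)=1$ otherwise. This is a seed, and Lemma IV.1 applies. ∎

### Switching systems and a converse for their networks

Let $\Omega$ be a set of $m$ elements. A *rule* is a tuple $\rho=(C;P_1,\dots,P_t)$ of disjoint nonempty subsets of $\Omega$, with $t\ge0$. We call $C$ its *switched set* and the $P_j$ its *guards*. A *state* is a vector $y\in\{0,1\}^\Omega$.

The rule *applies* at $y$ if $y$ is constant on each of $C,P_1,\dots,P_t$. The constants may differ. Applying the rule complements the bits in $C$, and a second application undoes the first.

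A *switching system* is a nonempty set of rules. We use three notions.

- The system is *locked* if no sequence of rule applications leads from $\mathbf 0$ to $\mathbf 1$.
- A set $A\subseteq\Omega$ is *switchable* if its indicator $\mathbf 1_A$ can be reached from $\mathbf 0$ using only rules whose switched sets and guards lie in $A$.
- A set $A$ is *tiled* if it is a disjoint union $C_0\cup\dots\cup C_q$ such that $(C_0)$ and $(C_1;C_0),\dots,(C_q;C_0)$ are rules.

**The network of a system.** For each $\omega\in\Omega$ there is a source $s_\omega$ whose only edge leads to a node $s'_\omega$. For each rule $\rho=(C;P_1,\dots,P_t)$ there are relays $v_{\rho,1},\dots,v_{\rho,t},u_\rho$ and a terminal $d_\rho$. The single eavesdropped set $\beta$ consists of all edges
$$v_{\rho,j}\to u_\rho\qquad\text{and}\qquad u_\rho\to d_\rho .$$
These relays and terminals have no other outgoing edges. The remaining, untapped, edges are arranged so that the sources with an untapped path to $v_{\rho,j}$, $u_\rho$, and $d_\rho$ are exactly those indexed by $P_j$, $C$, and $\Omega\setminus C$, respectively.

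To do this with few edges, split $\Omega$ into ordered lists. For each list, add two directed paths running along it in opposite directions, with an edge from $s'_\omega$ to the node at position $\omega$ on each path. This costs $O(m)$ nodes and edges. Any prefix, suffix, or single element of a list can then be supplied to a relay or terminal by one additional edge.

**Lemma IV.2.** *The network of a locked system has $\mathbf R^0_{\tt key}>0$.*

*Proof.* Each source draws a bit $y_\omega$, and the untapped edges forward these bits. Relay $v_{\rho,j}$ reports whether $y$ is constant on $P_j$. Relay $u_\rho$ sends a special symbol if $\rho$ applies at $y$, and sends $y_C$ otherwise.

Terminal $d_\rho$ now either knows $y$ or knows that $y$ is one of two states related by $\rho$. In both cases it can decide whether $y$ is reachable from $\mathbf 0$. Let $F(y)$ be this bit. Since the system is locked, $F(\mathbf 0)\ne F(\mathbf 1)$. The tapped messages at $\mathbf 0$ and $\mathbf 1$ coincide, so this is a seed. ∎

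A *labeling of dimension $a$* assigns to each $\omega\in\Omega$ a linear form $\ell_\omega:\Gamma\to\mathbb F_2$, possibly zero, on an $a$-dimensional binary vector space $\Gamma$. For $\gamma\in\Gamma$, put
$$A_\gamma=\{\omega:\ell_\omega(\gamma)=0\}.$$

**Lemma IV.3.** *Fix a labeling of dimension $a$. Let $X=(X_\omega)_{\omega\in\Omega}$ have independent, finitely valued coordinates, and let $\tilde X$ be an independent copy. Let $f$ and $Z$ be functions such that, for every $\gamma\ne0$,*
$$H\big(f(X_{A_\gamma},\tilde X_{\Omega\setminus A_\gamma})\,\big|\,Z(X),\tilde X\big)\le\delta. \tag{1}$$
*Then*
$$H\big(f(X)\mid Z(X)\big)\le2^{1-a}\sum_{\omega}H(X_\omega)+2^a\delta .$$

*Proof.* Take independent copies $X^0,X^1$ of $X$. For $\alpha\in\Gamma$, define
$$W^\alpha=\big(X_\omega^{\ell_\omega(\alpha)}\big)_\omega,\qquad \tilde W^\alpha=\big(X_\omega^{1-\ell_\omega(\alpha)}\big)_\omega,\qquad F_\alpha=f(W^\alpha).$$
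The pair $(W^\alpha,\tilde W^\alpha)$ is distributed as $(X,\tilde X)$. The vector $W^{\alpha+\gamma}$ equals $W^\alpha$ on $A_\gamma$ and $\tilde W^\alpha$ elsewhere.

Let $U_\alpha=(Z(W^\alpha),\tilde W^\alpha)$ and $F_{-\alpha}=(F_{\alpha'})_{\alpha'\ne\alpha}$. By (1), $H(F_{-\alpha}\mid U_\alpha)\le2^a\delta$. Since $\tilde W^\alpha$ is independent of $W^\alpha$,
$$H\big(f(X)\mid Z(X)\big)=H(F_\alpha\mid U_\alpha)\le H(F_\alpha\mid F_{-\alpha})+2^a\delta .$$
The chain rule gives
$$\sum_\alpha H(F_\alpha\mid F_{-\alpha})\le H\big((F_\alpha)_\alpha\big)\le H(X^0,X^1)=2\sum_\omega H(X_\omega).$$
Averaging over the $2^a$ values of $\alpha$ completes the proof. ∎

**Lemma IV.4.** *Consider the network of a switching system on $m$ elements, and a labeling of dimension $a$.*

1. *If $A_\gamma$ is switchable for all $\gamma\ne0$, then every zero-error code satisfies $H(K\mid Z_\beta)\le2^{1-a}mn$. Hence $\mathbf R^0_{\tt key}\le2^{1-a}m$.*
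2. *If $A_\gamma$ is tiled for all $\gamma\ne0$, then $\mathbf R^\epsilon_{\tt key}\le2^{1-a}m$.*

*Proof.* Fix a code, and let $X_\omega$ be the message leaving $s_\omega$. These messages are independent, each has entropy at most $n$, and together they determine all other messages. Write $Z_\beta=Z(X)$. For a rule $\rho=(C;P_1,\dots,P_t)$, the wiring implies the following.

- Relay $v_{\rho,j}$ sends a function $h_{\rho,j}$ of $X_{P_j}$.
- Relay $u_\rho$ sends a function $r_\rho$ of $X_C$ and $h_{\rho,1},\dots,h_{\rho,t}$.
- The output $f_\rho(X)$ of $d_\rho$ is a function of $X_{\Omega\setminus C}$ and $r_\rho$.

*Part 1.* The support of $X$ is a product set, and on it all the $f_\rho$ equal one function $f$, with $K=f(X)$. Let $A$ be switchable. Take $x,x',\tilde x$ in the support with $Z(x)=Z(x')$. To each state $y$ associate the point $w(y)$ given by
$$w(y)_\omega=\begin{cases}x_\omega,&\omega\in A,\ y_\omega=0,\\ x'_\omega,&\omega\in A,\ y_\omega=1,\\ \tilde x_\omega,&\omega\notin A.\end{cases}$$

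Suppose a rule $\rho$ lying in $A$ takes $y$ to $y'$. On each guard, $w(y)$ and $w(y')$ coincide entirely with $x$ or entirely with $x'$. The messages $h_{\rho,j}$ at both points are therefore those recorded in $Z(x)=Z(x')$. On $C$, one point coincides with $x$ and the other with $x'$, so $r_\rho$ also takes its recorded value at both. The two points agree outside $C$. Hence $f(w(y))=f(w(y'))$.

Following a sequence from $\mathbf 0$ to $\mathbf 1_A$ gives
$$f(x_A,\tilde x_{\Omega\setminus A})=f(x'_A,\tilde x_{\Omega\setminus A}).$$
Thus (1) holds with $\delta=0$, and Lemma IV.3 gives the bound.

*Part 2.* Let $f$ be the output of one fixed terminal. Then $\Pr[f(X)\ne f_\rho(X)]\le2\varepsilon$ for every $\rho$.

Let $A=C_0\cup\dots\cup C_q$ be tiled by rules $\rho_0,\dots,\rho_q$. Let $U$ consist of the tapped messages of these rules. It is a function of $X_A$ and is part of $Z(X)$. Fixing $U$ fixes all guard messages of these rules, so it imposes a separate condition on each of $X_{C_0},\dots,X_{C_q}$. These blocks are therefore independent given $U$.

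Draw $X'_A$ from the conditional law of $X_A$ given $U$, independently of everything else given $U$. For $0\le j\le q+1$, let $Y^j$ equal $X'$ on $C_0,\dots,C_{j-1}$, equal $X$ on $C_j,\dots,C_q$, and equal $\tilde X$ outside $A$. By the conditional independence of the blocks, each $Y^j$ has the law of $X$ and produces the same value of $U$.

The points $Y^j$ and $Y^{j+1}$ agree outside $C_j$ and produce the same $r_{\rho_j}$. Thus $f_{\rho_j}(Y^j)=f_{\rho_j}(Y^{j+1})$, and $f(Y^j)\ne f(Y^{j+1})$ with probability at most $4\varepsilon$. Since $q+1\le m$, Fano's inequality gives
$$H\big(f(Y^0)\mid U,\tilde X\big)=H\big(f(Y^0)\mid U,\tilde X,X'_A\big)\le H\big(f(Y^0)\mid f(Y^{q+1})\big)\le1+4m\varepsilon k .$$
So (1) holds with $\delta=1+4m\varepsilon k$. Fano's inequality also gives $H(K\mid f(X))\le\delta$. By Lemma IV.3,
$$k-\lambda=H(K\mid Z_\beta)\le2^{1-a}mn+(2^a+1)(1+4m\varepsilon k).$$
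The network is fixed while $n\to\infty$, $\varepsilon\to0$, and $\lambda/n\to0$. Hence $\limsup k/n\le2^{1-a}m$. ∎

### Proof of Theorem III.2: there are instances of size at most $N$ with $0<\mathbf R^0_{\tt key}\le2^{-cN}$

We construct a locked system whose network has size $O(L)$, with a labeling of dimension at least $L/2$ in which every $A_\gamma$, $\gamma\ne0$, is switchable.

**An intersecting code with a short description.** We use the following result of Gallager [16]. There is $\delta_0>0$ such that, for every sufficiently large multiple $L$ of 6, some binary linear code $\Gamma\subseteq\mathbb F_2^L$ is defined by $L/2$ parity checks of weight 6 and has minimum distance at least $\delta_0L$. Its dimension $a$ is at least $L/2$.

Choose a constant $r$ with $(1-\delta_0)^r\le1/6$. Generate a random linear form on $\Gamma$ by sampling $r$ coordinates independently and uniformly, and adding them with independent uniform coefficients. At each $\gamma\ne0$, this form equals 1 with probability in $[5/12,1/2]$.

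Take $M=72L$ independent forms $\ell_1,\dots,\ell_M$. By Hoeffding's inequality, the number equal to 1 at a given $\gamma\ne0$ lies strictly between $M/3$ and $2M/3$ except with probability at most $2e^{-L}$. Since $2^L\cdot2e^{-L}<1$, we can fix forms for which this holds at every $\gamma\ne0$. Then
$$\text{for all nonzero }\gamma,\gamma'\in\Gamma\text{ there is an }i\text{ with }\ell_i(\gamma)=\ell_i(\gamma')=1. \tag{2}$$
Otherwise more than $2M/3$ forms would equal 1 at $\gamma+\gamma'$.

Let $\chi_\gamma\in\{0,1\}^M$ be the indicator of $\{i:\ell_i(\gamma)=0\}$. There are $Q=O(L)$ constraints on Boolean variables $\sigma_1,\dots,\sigma_J$, with $M\le J=O(L)$, such that each constraint involves $O(1)$ variables and
$$\{(\sigma_1,\dots,\sigma_M):\sigma\text{ satisfies all constraints}\}=\{\chi_\gamma:\gamma\ne0\}. \tag{3}$$
To obtain them, take as further variables the $L$ coordinates of $\gamma$ and their running ORs. Impose the parity checks, the equations $\sigma_i=1+\ell_i(\gamma)$ over $\mathbb F_2$, the recursion for the ORs, and the condition that the last OR is 1.

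**The system.** Let $T=2J+Q$. The set $\Omega$ consists of

- *data* elements $p_1,\dots,p_M$, where $p_i$ has label $\ell_i$;
- *rails* $e_j^0,e_j^1$ for $j\in[J]$, with label zero;
- *clock* elements $c_1,\dots,c_T$, with label zero.

Write $c_{<t}$ and $c_{>t}$ for the sets of clock elements before and after $c_t$. Empty guards are omitted. Each rule belongs to a step $t\in[T]$.

- *Guess*, at $t=j\in[J]$. For $b\in\{0,1\}$, there is a rule $(\{c_t,e_j^b\};\,c_{<t},\,c_{>t})$.
- *Check*, at $t=J+q$ with $q\in[Q]$. For each satisfying assignment $\tau$ of the variables of constraint $q$, there is a rule $(\{c_t\};\,c_{<t}\cup\{e_j^{\tau_j}\}_j,\,c_{>t})$, where $j$ ranges over those variables.
- *Write*, at $t=J+Q+j$ with $j\in[J]$. For $b\in\{0,1\}$, there is a rule with guards $c_{<t}$ and $c_{>t}$. It switches $c_t$ and $e_j^{1-b}$, and it also switches $p_j$ if $b=1$ and $j\le M$.

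There are $O(L)$ elements and rules. Use the data, rails, and clock as three lists. Each switched set contains at most one element of each list, so its complement is a union of at most six prefixes and suffixes. Each guard is a prefix or suffix together with $O(1)$ elements. The network therefore has size $O(L)$.

For $\gamma\ne0$, choose a satisfying $\sigma$ extending $\chi_\gamma$. Starting from $\mathbf 0$, perform steps $1,\dots,T$ with the choices prescribed by $\sigma$. This uses only elements of $A_\gamma$ and switches each exactly once. So $A_\gamma$ is switchable.

**The possible moves.** For $v\in\{0,1\}$, $0\le t\le T$, and $\sigma\in\{0,1\}^J$, let $\langle v,t,\sigma\rangle$ be the setting in which all clock elements and rails equal $v$, except for
$$c_1,\dots,c_t,\qquad e_j^{\sigma_j}\ \ (j\le t),\qquad e_j^{1-\sigma_j}\ \ (j\le t-J-Q),$$
where $j\in[J]$. Call a state *regular* if its clock and rails have this form. Its data vector $\pi\in\{0,1\}^M$ is unrestricted. The all-$v$ setting is both $\langle v,0,\sigma\rangle$ and $\langle1-v,T,\sigma\rangle$.

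Suppose a regular state has a constant clock, and a rule of step $s$ with $1<s<T$ is applied. Afterwards $c_s$ differs from both $c_1$ and $c_T$, so the guards block all other steps. If step $s$ is a guess or a write, its other rule has a nonconstant switched set. If it is a check, all its rules switch only $c_s$. In either case the next move must undo the previous one. We may delete these detours from any walk ending at $\mathbf 1$.

At a regular state with $0<t<T$, only steps $t$ and $t+1$ can apply. Indeed, for $s<t$ the guard $c_{>s}$ contains $c_t$ and $c_T$, which differ. For $s>t+1$ the set $c_{<s}$ contains $c_1$ and $c_{t+1}$, which differ.

Every remaining move is therefore an *advance* from $t$ to $t+1$ or a *retreat* from $t$ to $t-1$, with $v$ fixed. Advances behave as follows.

- A guess sets $\sigma_j=b$ and leaves $\pi$ unchanged.
- A check changes only the clock. Its first guard contains $c_1$, which equals $1-v$, so $\tau$ must agree with $\sigma$. Thus $\sigma$ satisfies the constraint being checked.
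- A write requires $b=\sigma_j$. If $j\le M$, it adds $(-1)^v\sigma_j$ to $\pi_j$.

A retreat through a guess requires $b=\sigma_j$. A retreat through a check changes only the clock. A retreat through a write resets $\sigma_j$ to the bit $b$ of the rule used. Each retreat thus leads to a regular state and is the inverse of an advance.

**The system is locked.** On regular states with $t\le J$ or $t\ge J+Q$, define $\Phi\in\mathbb Z^M$ by
$$\Phi_j=\begin{cases}\pi_j+(-1)^v\sigma_j,& t\ge J+Q\text{ and }j>t-J-Q,\\ \pi_j,&\text{otherwise.}\end{cases}$$
So $\Phi$ is the data vector with the pending writes included. Call such a state *low* if $v=0$ and $t\le J$, or if $v=1$ and $t\ge J+Q$. Call it *high* otherwise. These definitions agree on the two descriptions of a constant setting. Guess and write moves preserve $\Phi$ and preserve being low or high.

During a run of check moves, $v$, $\sigma$, and $\pi$ are fixed. The run either returns to its starting state or crosses between $t=J$ and $t=J+Q$. In a crossing, every constraint is checked, so (3) gives $(\sigma_1,\dots,\sigma_M)=\chi_{\gamma''}$ for some $\gamma''\ne0$. A crossing from low to high adds $\chi_{\gamma''}$ to $\Phi$, and a crossing from high to low subtracts it.

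We claim that, along any walk from $\mathbf 0$,
$$\Phi=\chi_\gamma\ \text{ at high states},\qquad \Phi=\chi_\gamma-\chi_{\gamma'}\ \text{ at low states},$$
for some nonzero $\gamma,\gamma'$. This holds initially with $\gamma=\gamma'$, and crossings from high to low preserve it. Consider a crossing from low to high.

If $v=0$, the crossing starts at $t=J$, so $\chi_\gamma-\chi_{\gamma'}=\pi\ge0$. If $\gamma\ne\gamma'$, then (2) applied to $\gamma$ and $\gamma+\gamma'$ gives a coordinate where this difference is $-1$. Hence $\gamma=\gamma'$, and the new value of $\Phi$ is $\chi_{\gamma''}$.

If $v=1$, the crossing ends at $t=J$, so $\chi_\gamma-\chi_{\gamma'}+\chi_{\gamma''}=\pi\in\{0,1\}^M$. If $\gamma'\notin\{\gamma,\gamma''\}$, then (2) applied to $\gamma+\gamma'$ and $\gamma''+\gamma'$ gives a coordinate where this vector is $2$ or $-1$. Hence $\gamma'\in\{\gamma,\gamma''\}$, and the new value of $\Phi$ is $\chi_{\gamma''}$ or $\chi_\gamma$.

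This proves the claim. The state $\mathbf 1$ is high and has $\Phi=(1,\dots,1)$. By (2), this is not $\chi_\gamma$ for any $\gamma\ne0$. The system is therefore locked.

Lemma IV.2 gives positive capacity. Lemma IV.4 gives $H(K\mid Z_\beta)\le O(L)\,2^{-L/2}\,n$ for every zero-error code. Taking $L$ as large as the size bound $N$ permits proves the theorem. ∎

### Proof of Theorem III.3: there are explicit instances of size at most $N$ with $0<\mathbf R^0_{\tt key}\le\mathbf R^\epsilon_{\tt key}\le2^{-cN^{1/3}}$

Part 1 of Lemma IV.4 evaluates the code at points that may be very unlikely, so it needs zero error. We now build a locked system in which every $A_\gamma$, $\gamma\neq0$, is tiled.

**The system.** Let $a\ge3$ and $\Gamma=\mathbb F_2^a$. For $i,j,u\in[a]$ and $b\in\{0,1\}$, the set $\Omega$ contains

- *data* elements $p_i$ with label $\gamma_i$, and $p_{ij}$ with label $\gamma_i+\gamma_j$;
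- *rails* $e_{ij}^b$ and $g_{ij}^b$, with label zero;
- *flags* $w_{u,i}$ and $w_{u,ij}$, with label zero.

Let $O_u$ be the set of flags whose first index is not $u$. The rules of *mode* $u$ are as follows.

- **(R0)** The unguarded rule $(O_u)$.
- **(R1)** For each $(i,b)\ne(u,0)$, a rule with guard $O_u$ that switches $w_{u,i}$ and all $e^b_{ij}$ and $g^b_{ji}$, $j\in[a]$. It also switches $p_i$ if $b=0$, and $p_{iu}$ if $b=1$.
- **(R2)** For each $i,j\in[a]$ and $b,b'\in\{0,1\}$, a rule with guard $O_u$ that switches $w_{u,ij}$, $e_{ij}^{1-b}$, and $g_{ij}^{1-b'}$. It also switches $p_{ij}$ if $b=b'$ and $j\ne u$.

There are $O(a^3)$ elements. Use four lists: the data, the flags ordered by $u$, the $e$-rails ordered by first index, and the $g$-rails ordered by second index. Each $O_u$ is a prefix together with a suffix. Each of the $4a^3$ rules (R2) needs $O(1)$ edges. Each of the $O(a^2)$ rules (R1) needs $O(a)$ edges, and each of the $a$ rules (R0) needs $O(a^2)$. The network has size $O(a^3)$.

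Given $\gamma\ne0$, choose $u$ with $\gamma_u=1$. In mode $u$, take (R0), the rules (R1) with $b=\gamma_i$, and the rules (R2) with $(b,b')=(\gamma_i,\gamma_j)$. Their switched sets are disjoint and cover all flags and rails. They cover $p_i$ exactly when $\gamma_i=0$, and $p_{ij}$ exactly when $\gamma_i=\gamma_j$. So $A_\gamma$ is tiled.

**The system is locked.** Call a state *level* if all its flags are equal. A state immediately before or after a rule of mode $u$ is constant on $O_u$. For $u\ne u'$, the sets $O_u$ and $O_{u'}$ intersect and together contain all flags. A walk can therefore change mode only at a level state.

For $\phi\in\{0,1\}$ and $\gamma\in\Gamma$, define the level state $y^{\phi,\gamma}$ by
$$y^{\phi,\gamma}(\omega)=\phi+\ell_\omega(\gamma)\pmod 2 .$$
Then $y^{0,0}=\mathbf 0$ and $y^{1,0}=\mathbf 1$. Call $y^{0,0}$ and the states $y^{1,\gamma}$ with $\gamma\ne0$ *safe*. It suffices to show that a walk in one mode $u$, from a safe state $y=y^{\phi,\gamma}$ to a level state $y'$, ends at a safe state.

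Each move adds or subtracts the indicator of its switched set. Count applications with these signs, and let $\Delta=y'-y\in\mathbb Z^\Omega$. All flags change by the same amount $\theta$.

Let $t_i$ be the signed count of (R1) with parameters $(i,1)$. The flag $w_{u,i}$ shows that the count for $(i,0)$ is $\theta-t_i$ and that $t_u=\theta$. Hence
$$\Delta(p_i)=\theta-t_i,\qquad\Delta(p_{iu})=t_i. \tag{4}$$

Fix $i,j$, and let $n_{bb'}$ be the signed counts of the four corresponding rules (R2). They sum to $\theta$, and
$$\Delta(e_{ij}^1)=t_i+n_{00}+n_{01},\qquad \Delta(e_{ij}^0)=\theta-t_i+n_{10}+n_{11}.$$
The two rails start at $\phi$, so their final values sum to $2(\phi+\theta)\in\{0,2\}$. Both must therefore change by $\theta$, which gives $n_{00}+n_{01}=\theta-t_i$. In the same way, both rails $g_{ij}^b$ change by $\theta$, and $n_{00}+n_{10}=\theta-t_j$. For $j\ne u$, it follows that
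$$\Delta(p_{ij})=n_{00}+n_{11}=\theta-n_{01}-n_{10}\equiv\theta+t_i+t_j\pmod2 .$$
The congruence $\Delta(p_{ij})\equiv\theta+t_i+t_j$ also holds for $j=u$, by (4) and $t_u=\theta$. Thus $y'=y^{\phi',\gamma'}$, where $\phi'=\phi+\theta$ and $\gamma'=\gamma+t \bmod 2$.

By (4), the integers
$$I_i=y(p_i)+y(p_{iu})-y(w_{u,i}),\qquad i\in[a],$$
are the same at $y$ and $y'$. Their values at the states $y^{\phi,\gamma}$ are as follows.

| State | Safe | Values of $I_i$ |
|---|---|---|
| $\phi=0,\ \gamma=0$ | yes | all $0$ |
| $\phi=1,\ \gamma_u=1$ | yes | all $0$ |
| $\phi=1,\ \gamma_u=0,\ \gamma\ne0$ | yes | $-1$ whenever $\gamma_i=1$ |
| $\phi=1,\ \gamma=0$ | no | all $1$ |
| $\phi=0,\ \gamma\ne0$ | no | all nonnegative, and positive whenever $\gamma_i=1$ |

Among these states, the unsafe ones are exactly those for which $(I_i)_i$ is nonnegative and nonzero. So $y'$ is safe, and the system is locked.

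Lemmas IV.2 and IV.4 give $0<\mathbf R^0_{\tt key}\le\mathbf R^\epsilon_{\tt key}\le O(a^3)\,2^{-a}$. Taking $a=\Theta(N^{1/3})$ proves the theorem. ∎

### Proof of Corollary III.1: the bounds hold when any $z$ edges may be tapped

Take either network above, put $z=|\beta|$, and replace each untapped edge by $z+1$ parallel copies. Let $\mathcal B$ consist of all sets of $z$ edges.

The eavesdropper may still choose $\beta$. The proof of Lemma IV.4 applies with $H(X_\omega)\le(z+1)n$. The upper bound grows by a factor of at most $N$, which is absorbed by decreasing $c$.

For achievability, use the code of Lemmas IV.1 and IV.2, whose untapped edges only forward source bits. Each source splits each bit into $z+1$ uniformly random shares that sum to it, and the $i$th copy of every edge forwards the $i$th shares. Any $z$ edges miss all copies with some index $i$. The shares with the other indices are jointly independent of the original bits. The eavesdropper therefore learns no more about the key than she does from $Z_\beta$, and the rate is unchanged. ∎

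### Proof of Theorem III.4: linear codes and secure multicast have no such small positive rates

*Part 1.* Take a linear code with $k\ge1$ and $\varepsilon=\lambda=0$, and fix $\beta$. Since $Z_\beta$ does not determine $K$, some source vector $b=(b_s)_s$ has $Z_\beta(b)=0$ and $\kappa(b)=1$ for a coordinate $\kappa$ of $K$.

Let each source draw one bit $y_s$ and run the code on $y_sb_s$. Every message now lies in a subspace of dimension at most $|S|$, so blocklength $|S|$ suffices. Complementing all the $y_s$ preserves $Z_\beta$ and complements $\kappa$. Thus $\kappa$ is uniform and independent of $Z_\beta$. Adding independent bits of this kind, one for each $\beta$, gives a linear code of rate $1/(|S||\mathcal B|)$.

*Part 2.* Fix a terminal $d$ and a set $\beta$. Let $V_d$ consist of $d$ and its ancestors. For $v\in V_d$, let $S_v$ be the set of sources with a path to $v$ avoiding $\beta$, where paths of length zero are allowed. Call two sources adjacent if they lie in a common $S_v$. Let $Q_{d,\beta}$ be the union of the connected components that meet $S_d$.

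Let $U$ consist of the messages on edges of $\beta$ with heads in $V_d$. Each such message, leaving a node $v$, is a function of earlier messages in $U$ and the bits of $S_v$. The set $S_v$ lies inside $Q_{d,\beta}$ or is disjoint from it. Given $U$, the bits of $Q_{d,\beta}$ are therefore independent of the other source bits. The estimate $K_d$ is a function of $U$ and the bits of $Q_{d,\beta}$.

Suppose a source $s\notin Q_{d,\beta}$ contributes a part $K^s$ of the message, of length $k_s$. By this independence and Fano's inequality,
$$k_s-\lambda\le H(K^s\mid Z_\beta)\le H(K^s\mid U)=H(K^s\mid U,K_d)\le1+\varepsilon k .$$
If every source lies outside some $Q_{d,\beta}$, summing over the sources gives $\mathbf R^\epsilon_{\tt sec}=0$. Positive capacity thus implies that one source $s$ lies in all the sets $Q_{d,\beta}$.

Let $s$ split a message bit into random shares $\mu_\beta$, $\beta\in\mathcal B$, that sum to it. For each pair $(d,\beta)$, choose a chain of adjacent sources $s=s_0,s_1,\dots,s_q$ with $s_q\in S_d$ and $q<|S|$. Put $r_0=\mu_\beta$, and let $s_j$ draw a fresh bit $r_j$ for $j\ge1$. A node witnessing the adjacency of $s_{j-1}$ and $s_j$ receives $r_{j-1}$ and $r_j$ along paths avoiding $\beta$, and sends their sum to $d$. The bit $r_q$ goes to $d$ along a path avoiding $\beta$. Then $d$ recovers $\mu_\beta$, and each edge carries at most $3|S|$ bits for this pair.

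In the schemes that deliver $\mu_\beta$, the edges of $\beta$ carry only the sums $r_{j-1}+r_j$. These are jointly uniform and independent of all shares. Everything else on $\beta$ is determined by the other shares and independent fresh bits. The message is therefore perfectly secret, and the rate is at least $1/(3|S||D||\mathcal B|)$.

Finally, $\mathbf R^L_{\tt key}$ and $\mathbf R_{\tt sec}$ are at most $\mathbf R^0_{\tt key}$. For the instances of Theorems III.2 and III.3 with $N$ large, this lies below both thresholds. Hence $\mathbf R^L_{\tt key}=\mathbf R^\epsilon_{\tt sec}=0$ there. ∎

## V. Conclusions

With vanishing leakage, a unit-capacity network may support a secret key and still require exponentially many uses per key bit, however long the key. For zero-error decoding, the worst finite cost in networks of size $N$ is $2^{\Theta(N)}$. With vanishing error, the cost can be finite and at least $2^{\Omega(N^{1/3})}$. With one eavesdropped set, neither secure multicast nor linear key-dissemination behaves in this way. In particular, under vanishing leakage, no general scheme can achieve inverse polynomial rate on every network of positive key-capacity.

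Several questions remain open. We do not know whether the capacity $\mathbf R_{\tt key}$ of [1], which requires zero error and zero leakage simultaneously, can be positive and exponentially small. For vanishing error, we do not know whether the exponent $1/3$ can be raised to $1$. We also have no analog of Theorem III.1 in that setting, because its proof uses correctness on every combination of source values. Finally, our eavesdropper observes a number of edges that grows with the network, and we do not know whether a constant number can force a superpolynomial cost.
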